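# Triangulation of Planar Graphs: A Worst-Case Guarantee for the Minimum Fill Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum fill heuristic triangulates a graph by repeatedly eliminating a vertex which requires the fewest new edges. We consider how large its cliques can become when the graph is planar.

We prove that there is an absolute constant $c>0$ such that, for every planar graph with $n$ vertices and every way of breaking ties, all cliques have $O(n^{1-c})$ vertices. The heuristic therefore adds $O(n^{2-c})$ edges, and for bounded state sizes the total state space is $2^{O(n^{1-c})}$. No bound on the degrees is assumed. The value of $c$ supplied by the proof is extremely small.

**Key words.** graph triangulation, minimum fill heuristic, planar graphs, belief networks, treewidth, sparse elimination.

# Chapter 1. Introduction

## 1.1 Background

The cost of evidence propagation in a belief graph, like that of factorising a sparse matrix, is determined by a triangulation. In practice this triangulation is usually found greedily. The minimum fill (minimum deficiency) heuristic is described by Tinney & Walker (1967) and Rose (1973).

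Kjærulff (1990) compared it, together with the minimum size and minimum weight heuristics, against more elaborate algorithms. The greedy rules won clearly on his test graphs. He pointed out that they come without guarantees, and asked how far from optimal they are. Experiments on sparse matrices also favour minimum fill (Rothberg & Eisenstat 1998).

Theoretical work has concentrated on the minimum size (minimum degree) heuristic, and the results on its quality are negative. Berman & Schnitger (1990) showed that unfortunate tie breaking gives $\Omega(n^{\log_3 4})$ fill edges on a toroidal grid. Cummings, Fahrbach & Fatehpuria (2021) constructed graphs of size $O(n\log n)$ on which every minimum degree ordering gives $\Omega(n^2)$ fill edges.

For planar graphs, nested dissection gives cliques of size $O(\sqrt n)$ and $O(n\log n)$ fill edges (Lipton, Rose & Tarjan 1979). That method searches for separators, which a greedy rule does not do. Minimality of a triangulation is no protection either, since completing the large side of $K_{2,n-2}$ is minimal. We know of no published bound for minimum fill on planar graphs which improves on the trivial orders $n$ and $n^2$. We prove one here.

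**Theorem 1** *There are absolute constants $c>0$ and $C$ such that the following holds for every planar graph with $n$ vertices and every run of the minimum fill heuristic.*

1. *When a vertex requiring $F\ge1$ fill edges is selected, at most $CnF^{-c}$ vertices remain.*
2. *Every clique of the triangulated graph has at most $Cn^{1-c}$ vertices.*

**Corollary 1** *On a planar graph the heuristic adds at most $Cn^{2-c}$ edges. If every vertex has at most $s$ states, the total state space is at most $n\,s^{Cn^{1-c}}$.*

If Theorem 1 failed, almost all vertices would survive some period during which the cost of an elimination grows by a large factor. In Chapter 2 we show that the number of edges stays under control. In Chapter 3 we model such a period as a process in which cliques merge without losing vertices, and we prove that planarity limits its duration.

The representation of elimination by merging cliques is standard (George & Liu 1989). The region argument in Lemma 2 follows an idea of Alber, Fellows & Niedermeier (2004).

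## 1.2 Terminology

A vertex is *eliminated* by making its neighbours pairwise adjacent and deleting it. In the current graph, $d(x)$ is the degree of $x$. The *deficiency* $f(x)$ is the number of non-adjacent pairs of neighbours of $x$. The heuristic always eliminates a vertex of least deficiency. A vertex with $f(x)=0$ is *simplicial*, and it remains so until it is eliminated.

Fix a planar graph $G$ and a run. For real $\tau>0$, let $H_\tau$ be the graph at the first moment when every remaining vertex has deficiency greater than $\tau^2$. This graph may be empty. Each elimination before that moment adds at most $\tau^2$ edges. Let $M(\tau)$ and $E(\tau)$ be the numbers of vertices and edges of $H_\tau$.

A family of vertex sets, possibly with repetitions, is *plane* if its bipartite incidence graph is planar. A *cover* of a graph is a family of complete sets, called *blocks*, such that every edge lies in a block. It is *reduced* if no block is contained in another.

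When $x$ is eliminated, we *merge* the blocks containing $x$, that is, we replace them by their union with $x$ removed. This gives a cover of the new graph, and it is a contraction of the incidence graph. The edges of $G$ form a plane cover, so every $H_\tau$ has a reduced plane cover. Its blocks have size at least two, as $H_\tau$ has no isolated vertices.

We write $a^+=\max(a,0)$.

# Chapter 2. Elimination in Planar Graphs

## 2.1 Plane Families

Given a family, let $e(x)$ be the total size of the members containing $x$, apart from the two largest.

**Lemma 1** *A plane family has the following properties.*

1. *There are at most $2(a+k)$ incidences between any $a$ vertices and any $k$ members. If $x$ lies in $k(x)$ of these members, then $\sum_x(k(x)-2)^+\le2k$. In particular, at most $2k$ vertices have $k(x)\ge3$, and they have at most $6k$ incidences with these members.*
2. *Distinct members of size at least two, all contained in a set of $a$ vertices, have total size at most $12a$.*
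3. *The sum $\sum_x e(x)$ is at most twice the total size of the members.*

**Proof:** The first bound is Euler's bound for bipartite planar graphs. Applying it to the vertices with $k(x)\ge3$ gives the rest of part 1.

In part 2 the same bound shows that there are at most $2a$ members of size at least three, of total size at most $6a$. The members of size two are the edges of a simple planar graph, and contribute at most $6a$.

Finally, $e(x)=\sum_{i\ge1}(k_i(x)-2)^+$, where $k_i(x)$ counts the members of size at least $i$ which contain $x$. Apply part 1 for each $i$. □

The next lemma shows that most vertices shared by two distinguished members see nothing outside them.

**Lemma 2** *Let $k$ members of a plane family be called principal, and let $a$ vertices lie in fewer than two of them. Call $x$ pure if it lies in exactly two principal members $u,v$, and every other member containing $x$ is a subset of $u\cap v$. Then at most $20(a+k)$ vertices are not pure.*

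**Proof:** Draw the incidence graph on the sphere. Let the *terminals* be the principal members and the vertices which do not lie in exactly two of them. There are at most $a+2k$ such vertices, and hence $t\le a+3k$ terminals. Every other vertex $x$ gives a curve $u,x,v$ between two principal members.

Fix $u,v$. The curves between them cut the sphere into regions. Suppose that $h$ of these regions contain a terminal.

If the vertex $x$ on one of these curves is not pure, some non-principal member contains $x$ and a vertex $y\notin u\cap v$. Then $y$ lies in a region bordering the curve of $x$. Either $y$ is a terminal, or it belongs to a third principal member, which lies in the same region. Thus at most $2h$ of the curves carry impure vertices.

Retain $h$ of the curves, one between each two cyclically consecutive regions containing terminals. Doing this for all pairs gives a loopless plane multigraph on the terminals, in which any two parallel edges have a terminal on each side. By Euler's formula it has at most $3t$ edges. So at most $a+2k+6t\le20(a+k)$ vertices are impure. □

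## 2.2 The Growth of the Number of Edges

A deficiency of $\tau^2$ suggests degrees of order $\tau$. A block can nevertheless become much larger, since adding a few vertices to it is cheap. The following lemma limits the effect of such blocks.

**Lemma 3** *For $\tau_0\ge1$ and every integer $j\ge1$,*
$$E(2^j\tau_0)=O\big(j^2\,(E(\tau_0)+4^j\tau_0M(\tau_0))\big).$$

**Proof:** Put $M=M(\tau_0)$, $z=M/\tau_0$ and $D=E(\tau_0)+4^j\tau_0M$. Start with a reduced plane cover of $H_{\tau_0}$.

Let the *load* of an initial block be its size, and add the loads when blocks merge. The total load is at most $12M$. A block is *heavy* if its load is at least $\tau_0/3$, and *light* otherwise. Only $O(z)$ heavy blocks are initial or are formed from light blocks alone. Consequently only $O(z)$ steps merge two or more heavy blocks.

Every vertex of $H_{\tau_0}$ has degree greater than $\tau_0$. If it lies in no heavy block, then $e(x)\ge\tau_0/3$. By Lemma 1 there are $O(z)$ such vertices. Call them *exceptional*.

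Fix $\tau=2^i\tau_0$ with $0\le i<j$ and $H_\tau$ non-empty. A vertex of $H_\tau$ is *single* if it has been in exactly one heavy block at every moment since $H_{\tau_0}$. Let $n_u$ be the number of single vertices in the heavy block $u$. We first show that
$$\sum_u n_u^2=O(D).\tag{2.1}$$

Consider an edge between two single vertices of $u$ which was not present in $H_{\tau_0}$. Suppose that it was added by a step producing a heavy block. This block then includes the previous heavy blocks of both ends, and these were different. Such steps add $O(z\tau^2)$ edges in all.

Steps producing light blocks add $O(\tau_0M)$ edges in all. Indeed, at most $\omega^2$ edges are added in assembling a light block of load $\omega<\tau_0/3$, and we may sum over the last light blocks assembled. This proves (2.1).

Next we count the light blocks which matter in $H_\tau$. Discard, one at a time, light blocks which are contained in another remaining block. Let $\ell$ light blocks remain. They are distinct and have size at least two. Let $k$ be a large constant, and let $\ell'$ of them have size at least $k$. Call these *medium*.

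A single vertex is *plain* if it lies in at most $k$ remaining light blocks, of which at most one is medium. Let $\sigma(x)$ be the total size of these blocks. It is positive because $x$ is not simplicial. Put
$$S=\sum_{x\text{ plain}}\frac1{\sigma(x)}.$$
We claim that
$$\ell=O(z+S).\tag{2.2}$$

To prove this, represent each heavy block as a union of *pieces*. A heavy block which is initial, or is formed from light blocks alone, is one piece. When an eliminated vertex lies in a piece, contract the vertex and its light blocks into one such piece, and merely remove the vertex from the other pieces.

Pieces are never identified, and there are $O(z)$ of them. Together with the remaining light blocks they form a plane family. A vertex which is neither single nor exceptional lies in two pieces.

Declare the pieces and the medium blocks principal. By Lemma 1, only $O(\ell/k)$ vertices lie in more than $k$ light blocks. Apart from these and the exceptional vertices, a vertex in fewer than two principal members is plain and has $\sigma(x)\le k^2$. There are at most $k^2S$ such vertices.

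A remaining light block which is not medium contains no pure vertex, since it would then lie in another block. Lemmas 1 and 2 therefore give
$$\ell-\ell'=O(z+\ell/k+k^2S+\ell'),$$
with a constant independent of $k$.

To bound $\ell'$, sum $1/|w|$ over all incidences $x\in w$ with $w$ medium. If $x$ is plain then $\sigma(x)\le(k+1)|w|$. Any other $x$ is exceptional, or lies in more than $k$ light blocks, or lies in three principal members. By Lemma 1 these vertices have $O(z+\ell)$ incidences with medium blocks. Hence
$$\ell'\le(k+1)S+O\big((z+\ell)/k\big).$$
For a sufficiently large fixed $k$, the last two bounds imply (2.2).

A plain vertex in the heavy block $u$ satisfies $\tau^2<f(x)\le\sigma(x)(|u|+\sigma(x))$ and $\sigma(x)\le k\tau_0$. Also, by Lemma 1,
$$\sum_u|u|^2\le\sum_x\big(2d(x)+2+e(x)\big)=O(E(\tau)+M).$$
The Cauchy–Schwarz inequality and (2.1) now yield
$$\tau^2S\le\sum_u n_u|u|+k\tau_0M=O\big(D+\sqrt{DE(\tau)}\big).$$

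The remaining blocks cover $H_\tau$. Every later step which adds an edge reduces their number, so there are at most $\ell+O(z)$ such steps. Those leading to $H_{2\tau}$ add at most $4\tau^2$ edges each. Therefore
$$E(2\tau)\le E(\tau)+O\big(D+\sqrt{DE(\tau)}\big).$$
Thus $\sqrt{1+E(\tau)/D}$ increases by $O(1)$ at each doubling, and the lemma follows. □

# Chapter 3. Merging Without Loss

## 3.1 Merging Schemes

We first study an idealised process in which no vertex is lost. Let $P$ be a finite set of points, all of the same positive mass. In Sections 3.1 and 3.2, $|A|$ denotes the mass of $A$. An integral is a sum weighted by mass, taken over $P$ unless another set is indicated.

At each time $\tau\in[1,K]$ there is a family of non-empty subsets of $P$, called *cells*. Every point lies in exactly two cells. The family changes only by replacing two disjoint cells by their union. Such merges take place at times in $(1,K]$, and several may be performed in succession at the same time.

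For a given point, let $r\ge b$ be the masses of its cells, and let $m$ be the mass of their intersection. Put
$$p=r-m,\qquad q=b-m,\qquad d=r+b-m.$$
Let $N(\tau)$ be the number of cells, and let $Q(\tau)=\frac12\int d$. Here $pq$ plays the part of the deficiency, and $Q$ that of the number of edges.

**Definition 1** The process is a *merging scheme* with exceptional set $Y\subseteq P$ if the following conditions hold. The last two are required at every $\tau$, once the merges at that time are complete.

* **(A)** A merge at time $\tau$ increases $Q$ by at most $(1+1/K)\tau^2$.
* **(B)** Among any $k$ cells there are at most $2k+N(K)$ intersecting pairs.
* **(C)** Every point outside $Y$ satisfies $pq\ge\tau^2$. □

Condition (B) is where planarity enters. It says that a cell meets on average at most about four others. Intersections must therefore be large, which makes (C) hard to maintain.

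**Theorem 2** *For a merging scheme, let $\beta$ be the value of $\int_Y(1/r+1/b)$ at time 1. Then*
$$|P|\ln K=O\big(|P|+Q(1)+N(1)+K|Y|+K\beta\big).$$

The proof uses a potential. Put $\bar m=\min(m,\tau)$, and define the *slack* of a point by
$$y=\tfrac12\ln\frac{(r-\bar m)(b-\bar m)}{\tau^2}.$$
Let
$$g(y)=0.852y-1.34y^2\qquad(0\le y\le0.852/2.68).$$
Put $g=0$ for $y\le0$, including $y=-\infty$, and keep $g$ at its maximum $g^*$ for larger $y$. Then $4g^*<0.542$. Moreover $g$ is non-decreasing, and $g(y+j)-g(y)\le g(j)$ for $j\ge0$. The potential is
$$\Psi=\frac Q\tau+\tau N+\int_{P\setminus Y}g(y)-\frac14\int\ln\frac{rb}{\tau^2}.$$

The first two terms balance the edges added by a merge against the cell which disappears. The slack created by a merge is paid for by the last term, together with any unused part of the allowance in (A). Between merges, planarity will make the potential decrease.

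## 3.2 Bounding the Duration of a Scheme

**Lemma 4** *A merge at time $\tau$ increases $\Psi$ by at most $\tau/K$.*

**Proof:** Let the cells have masses $x\tau$ and $tx\tau$, where $0<t\le1$. The increase of $Q$ is at most the product of these masses. With (A), this shows that the first two terms of $\Psi$ increase by at most $\tau/K-\tau(1-tx^2)^+$. The last term decreases by $x\tau h(t)/4$, where
$$h(t)=(1+t)\ln(1+t)-t\ln t.$$

Only points in the two cells are affected, and at each of them $g$ increases by at most $g^*$. Suppose that $x>1$. Since $\bar m\le\tau$ and $\bar m$ does not decrease, the slack of a point in the larger cell increases by at most
$$j(x)=\tfrac12\ln\Big(1+\frac{tx}{x-1}\Big).$$
It therefore suffices to prove
$$W+tg^*\le h(t)/4+(1/x-tx)^+,\tag{3.1}$$
where we may choose $W=g^*$ or, if $x>1$, $W=g(j(x))$.

*Case I: $t\ge0.305$.* The function $h(t)/(1+t)$ is increasing on $(0,1]$ and exceeds $0.543$ at $t=0.305$. So $W=g^*$ will do.

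*Case II: $t\le0.305$ and $x\le3/2$.* Here $1/x-tx>0.2>g^*$ and $h(t)\ge t$. Again $W=g^*$ will do.

*Case III: $t\le0.305$ and $x\ge3/2$.* Put $x_0=1/\sqrt t$. The function $g(j(x))$ is non-increasing, and its derivative has absolute value at most $|j'(x)|\le2t$. For $x\le x_0$, the function $1/x-tx$ has derivative at most $-2t$, and it vanishes at $x_0$. Hence it suffices to prove (3.1) at $x=x_0$.

We have
$$\frac1{1-\sqrt t}\le1.72+1.47t+0.84t^2\le\frac{e^{1.72t}-1}{t}.$$
The first inequality holds at $t=0.305$. It extends to smaller $t$, since the derivative of its left side is at least $27/8$ and that of its right side is below 2. Thus $j(x_0)\le0.86t$, and
$$4g(j(x_0))+4tg^*\le3.473t-3.96t^2.$$
On the other hand, $h(t)\ge t+0.44t^2+t\ln(1/t)$. Inequality (3.1) follows because
$$4.4t+\ln(1/t)\ge1+\ln4.4>2.473.\qquad\square$$

We shall apply (B) twice, to all cells and to the cells of extreme size. Let $\chi(s)=1$ if $s<\tau/10$ or $s>10\tau$, and let $\chi(s)=0$ otherwise. Define the *balance* of a point by
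$$B=\frac d{2\tau}+\frac\tau m\cdot\frac{2+\chi(r)\chi(b)}6-\frac\tau r\cdot\frac{5+\chi(r)}3-\frac\tau b\cdot\frac{5+\chi(b)}3 .$$
Observe that $\int(1/r+1/b)=N$, and that $\int1/m$ is the number $A$ of intersecting pairs of cells. Let $N'$ and $A'$ be the corresponding numbers for the cells with $\chi=1$. By (B),
$$\int B=\frac Q\tau-\tau N+\frac\tau3(A-2N)+\frac\tau6(A'-2N')\le\frac Q\tau-\tau N+\frac\tau2N(K).\tag{3.2}$$

**Lemma 5** *If $pq\ge\tau^2$, then $B\ge\min(2.68y-0.35,\ 0.51)$.*

**Proof:** Scale so that $\tau=1$. Note that $y\ge0$.

*Case I: $r>10$.* If $b\ge1$, then $B\ge5-0.2-2$. Otherwise $m<1$, $p>9$ and $pq=e^{2y}$. Since $d=p+b$,
$$B\ge4.5(1-e^{-2y})-0.2+\Big[\frac b2+\frac1{2q}+\frac\theta m-\frac{1+2\theta}b\Big],$$
where $\theta=1/2$ if $b<0.1$, and $\theta=1/3$ otherwise. The Cauchy–Schwarz inequality gives
$$\frac1{2q}+\frac\theta m\ge\frac{(\sqrt{1/2}+\sqrt\theta)^2}b.$$
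So the bracket is non-negative when $b<0.1$. Otherwise it is at least $b/2-0.017/b\ge-0.12$. As $4.5(1-e^{-2y})\ge\min(2.68y,1)$, the claim follows.

In the remaining cases $r\le10$. Then $b>q\ge1/p>0.1$, and
$$B=\frac d2+\frac1{3m}-\frac53\Big(\frac1r+\frac1b\Big).$$

*Case II: $r\le10$ and $m\ge1$.* Put $a=\sqrt{rb}$. By Cauchy–Schwarz, $a\ge m+\sqrt{pq}\ge m+1\ge2$, and likewise $a\ge1+e^y$. Using $r+b\ge2a$ and $m\le a-1$, we obtain
$$B=(r+b)\Big(\frac12-\frac5{3a^2}\Big)-\frac m2+\frac1{3m}\ \ge\ \psi(a):=\frac{a+1}2+\frac1{3(a-1)}-\frac{10}{3a}.$$
For $a\ge2$ we have $0<\psi'\le4/3$. As $\psi(2.36)>0.51$, this settles $a\ge2.36$.

On $[2,2.36]$ the function $2.68\ln(a-1)-0.35$ has derivative greater than $4/3$, and its value at $2.36$ is below $0.48$. It therefore lies below $\psi$, which settles the rest.

*Case III: $r\le10$ and $m<1$.* Put $\mu=pq=e^{2y}$. Divide all masses by $\sqrt\mu$ and keep their names. Now $pq=1$, and $w:=rb=1+md\ge(1+m)^2$. A direct calculation gives $B=\varphi(\mu)/\sqrt\mu$, where
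$$m\,\varphi(\mu)=\frac{\mu(w-1)}2+\frac{5(1-m^2)}{3w}-\frac43.\tag{3.3}$$
Regard $\varphi$ as an affine function of $\mu$. Its slope is $d/2\ge1$. We show that
$$\varphi(1)\ge-0.35,\qquad\varphi(2)\ge0.83.\tag{3.4}$$

For $\mu=1$ there are three ranges.

* If $m\le0.03$, then $d\le11$ and $w\le1.33$. The right side of (3.3) decreases with $w$ in this range, and it is positive at $w=1.33$.
* If $0.03\le m\le1/3$, the inequality of the means gives
$$m(\varphi(1)+0.35)\ge\sqrt{10(1-m^2)/3}+0.35m-11/6.$$
The right side is concave, and it is positive at both ends of the range.
* If $m\ge1/3$, the right side of (3.3) increases with $w$ for $w\ge(1+m)^2$. Substituting this least value gives
$$3m(1+m)(\varphi(1)+0.35)\ge1.5m(m-0.4)^2+(6.75m^2-5.19m+1)>0.$$

For $\mu=2$ there are two ranges.

* If $m\le0.2$, then $m\varphi(2)\ge\sqrt{20(1-m^2)/3}-7/3>0.19>0.83m$.
* If $m\ge0.2$, we may again substitute $w=(1+m)^2$, and obtain
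$$3m(1+m)(\varphi(2)-0.83)\ge3m(m-0.35)^2+(8.61m^2-5.8575m+1)>0.$$

Both quadratics in parentheses have negative discriminant. This proves (3.4).

For $1\le\mu\le2$, interpolation gives $B\ge1.18e^y-1.53e^{-y}$. This function equals $-0.35$ at zero, and its derivative is at least $2\sqrt{1.18\cdot1.53}>2.68$. For $\mu\ge2$ we have $B\ge(\mu-1.17)/\sqrt\mu>0.51$. □

**Proof of Theorem 2:** Between merges, a point outside $Y$ has $y\ge0$ and $dy/d\ln\tau\le-1$. As $g'(y)=(0.852-2.68y)^+$, Lemma 5 gives $B+g'(y)\ge0.502$. A point of $Y$ has $B\ge-2\tau(1/r+1/b)$, and its cells only grow. By (3.2),
$$\frac{d\Psi}{d\ln\tau}\le-\frac Q\tau+\tau N-\int_{P\setminus Y}g'(y)+\frac{|P|}2\le-0.002|P|+|Y|+2\tau\beta+\frac\tau2N(K).$$
There are fewer than $N(1)$ merges, and by Lemma 4 each adds at most 1. Hence
$$\Psi(K)\le\Psi(1)+N(1)-0.002|P|\ln K+K|Y|+2K\beta+\tfrac12KN(K).$$
From $-\ln s\le1/s$ we get $\Psi(1)\le Q(1)+\frac54N(1)+|P|$. From $rb\le d^2$ and $\ln s\le s$ we get $\Psi(K)\ge KN(K)$. The theorem follows. □

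## 3.3 The Heuristic as a Merging Scheme

We return to the run of the heuristic. If few vertices are lost over a long period, the survivors form a merging scheme. Theorem 2 then leads to the following.

**Theorem 3** *For every $C_0$ and every sufficiently large integer $K$, there is $\varepsilon\in(0,1/2)$ with the following property. In any run on a planar graph, if $U\ge\varepsilon^{-2}$, $M(U)>0$ and $E(U)\le C_0UM(U)$, then*
$$M(KU)<(1-\varepsilon)M(U).$$

**Proof:** Put $s_1=K^{-9}$, $s_{i+1}=s_i^4$ and $\varepsilon=s_{K+1}$. Write $M=M(U)$, and suppose that $M(KU)\ge(1-\varepsilon)M$. All implied constants depend only on $C_0$.

*Choosing the cells.* Take a reduced plane cover of $H_U$. By Lemma 1, only $O(\varepsilon M)$ vertices have $e(x)\ge\varepsilon U$, and only $O(\varepsilon M)$ blocks have size at least $\varepsilon U$.

Suppose that $e(x)<\varepsilon U$, and that the second largest block at $x$ has size at most $\sigma$, where $\sigma\ge\varepsilon U$. Then at most $2\sigma$ neighbours of $x$ lie outside its largest block. Hence
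$$U^2<f(x)\le2\sigma\,d(x).\tag{3.5}$$

It follows that there are $O(M/U)$ blocks of size at least $\varepsilon U$. To see this, sum the reciprocal of the block size over all incidences with such blocks. A vertex with $e(x)<\varepsilon U$ contributes at most $4d(x)/U^2$. The other vertices have $O(\varepsilon M)$ incidences, each contributing at most $1/(\varepsilon U)$.

We can therefore choose $i\le K$ such that only $O(M/(KU))$ blocks have size in $[s_{i+1}U,s_iU)$. Put $s=s_{i+1}$, so that $\varepsilon\le s\le K^{-36}$. Call a block principal if its size is at least $sU$.

By (3.5) and the bound on $E(U)$, only $O(sM)$ vertices lie in fewer than two principal blocks. Let $P$ be the set of pure vertices which survive in $H_{KU}$. By Lemma 2, only $O(sM)$ vertices of $H_U$ lie outside $P$. Give every vertex the mass $\sqrt{1+1/K}/U$, and let $|P|$ and $|Y|$ denote masses. For large $K$ we have $|P|=\Theta(M/U)$.

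Follow the cover through the run, and call a merged block principal if one of its constituents is. Every $x\in P$ remains pure. Indeed, let $u,v$ be its principal blocks. Eliminating a vertex of $u\cap v$ would make $x$ simplicial, which is impossible as $x$ survives in $H_{KU}$. Eliminating any other vertex changes at most one of $u,v$, and changes no other block containing $x$.

Let the cells at time $\tau$ be the non-empty intersections of $P$ with the principal blocks of $H_{\tau U}$. The cells united in one step are disjoint, and we unite them two at a time. We have
$$Q(1)+N(1)=O(|P|).$$

*Condition (A).* Two points of $P$ are adjacent exactly when they share a cell. A step at time $\tau$ adds at most $\tau^2U^2$ edges, and so increases $Q$ by at most $(1+1/K)\tau^2$.

*Condition (B).* Choose $k$ cells at time $\tau$, and consider their blocks in the incidence graph. The blocks which are merged into one block of $H_{KU}$, together with the vertices eliminated in doing so, form a connected subgraph. These subgraphs are disjoint and avoid $P$. At most $N(K)$ of them contain chosen blocks.

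Divide each of the latter into connected parts containing one chosen block each, and contract the parts. This gives at least $k-N(K)$ edges between cells which are eventually merged. Each intersecting pair gives a further edge through a common point, and such a pair is never merged. The resulting simple planar graph has at most $3k$ edges, which proves (B).

*Condition (C).* Define the *error* of a principal block of $H_{KU}$ as the mass of the vertices outside $P$ which lie in its initial constituents. An eliminated vertex counts for at most one final block. Lemma 1 bounds the incidences of the surviving vertices. Thus the errors sum to $O(s|P|)$.

Let $Y$ consist of the points which, at time $K$, have $d>s^{-1/3}$ or lie in a principal block with error greater than $\eta=s^{1/3}/(2K)$. By (A),
$$Q(K)\le Q(1)+2K^2N(1)=O(K^2|P|).$$
So the points of the first kind have mass $O(K^2s^{1/3}|P|)$. There are $O(Ks^{2/3}|P|)$ blocks with error greater than $\eta$, and each contributes further mass at most $s^{-1/3}$. Hence
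$$|Y|=O(K^2s^{1/3}|P|).$$

Let $x\in P\setminus Y$ have principal blocks $u,v$ at time $\tau$. Every non-adjacent pair of neighbours of $x$ has one vertex in $u\setminus v$ and one in $v\setminus u$. As $f(x)>\tau^2U^2$,
$$(1+1/K)\tau^2<(p+\eta)(q+\eta)\le pq+1/K.$$
This proves (C).

*The quantity $\beta$.* This is the sum, over the cells at time 1, of the fraction of the cell which lies in $Y$. We distinguish three kinds of cells.

* By the choice of $s$, only $O(|P|/K)$ cells come from blocks of size below $s^{1/4}U$.
* Suppose that another cell has mass below $s^{1/4}/2$. Its block then has at least $s^{1/4}U/2$ vertices outside $P$. There are $O(sM)$ such incidences, and hence $O(s^{3/4}|P|)$ such cells.
* The remaining cells contribute at most $2s^{-1/4}|Y|=O(K^2s^{1/12}|P|)$.

Since $s\le K^{-36}$, both $K\beta$ and $K|Y|$ are $O(|P|)$. Theorem 2 gives $\ln K=O(1)$, which is false for large $K$. □

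## 3.4 The Size of the Cliques

It remains to find a period to which Theorem 3 applies. Lemma 3 provides it.

**Proof of Theorem 1:** Fix $\lambda=2^j$ with $j$ large. Put $M_i=M(\lambda^i)$ and $a_i=E(\lambda^i)/\lambda^i$. By Lemma 3 there is an absolute constant $C_1\ge1$ such that
$$a_{i+1}\le a_i/4+C_1M_i.\tag{3.6}$$
Also $a_0\le4n$, since $G$ has at most $3n$ edges and each step before $H_1$ adds at most one.

Apply Theorem 3 with $C_0=8C_1$ and a sufficiently large $K=\lambda^h$, where $h$ is an integer. Choose $\rho\in(1,2]$ with $\rho^{-h}\ge1-\varepsilon$. Let $I\ge0$ maximise $\rho^iM_i$. Such an index exists because $M_i$ is eventually zero. We claim that $\rho^IM_I=O(n)$.

We may assume that $\rho^IM_I>n$. For all $i$ we have $M_i\le\rho^{I-i}M_I$. Induction on (3.6) then gives
$$a_i\le4C_1\rho^{I-i}M_I.$$
Suppose that $U=\lambda^{I-h}$ is at least $\varepsilon^{-2}$. Since $\rho^h\le2$,
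$$E(U)\le C_0UM(U)\qquad\text{and}\qquad M(KU)\ge(1-\varepsilon)M(U).$$
This contradicts Theorem 3. So $I$ is bounded by an absolute constant, which proves the claim.

Thus $M_i=O(n\rho^{-i})$, and there is an absolute constant $\gamma\in(0,1/2]$ such that
$$M(\tau)=O(n\tau^{-\gamma})\qquad(\tau>0).$$
Put $c=\gamma/3$. When a vertex of deficiency $F\ge1$ is selected, the graph $H_{\sqrt{F/2}}$ has already been reached. This proves part 1.

For part 2 take $\tau=n^{1/3}$. Every maximal clique consists of a vertex and its neighbours at the moment of its elimination. If $H_\tau$ has been reached by then, the clique has at most $M(\tau)=O(n^{1-c})$ vertices. Otherwise at most $3n+n\tau^2$ edges have existed by the end of that step, and the clique has $O(n^{5/6})$ vertices. □

Corollary 1 follows, since there are at most $n$ maximal cliques, and each vertex has fewer than $Cn^{1-c}$ neighbours when it is eliminated.

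# Chapter 4. Conclusion

On planar graphs the minimum fill heuristic always gives cliques of strongly sublinear size, however ties are broken. For bounded state sizes, evidence propagation with its triangulation therefore takes subexponential time. In a belief network it is the graph actually triangulated, that is, the moral graph, which must be planar.

The result is qualitative. The constant $\varepsilon$ in Theorem 3 is minute, and so is $c$. Square grids show that $c$ cannot exceed $1/2$, and the true worst-case exponent is not determined here. The bound is in terms of $n$, so it does not say that the heuristic is close to optimal on a given graph.

The proof does not cover the minimum size and minimum weight heuristics. For these, the product $pq$ in condition (C) is replaced by the sum $p+q+m$, and the inequalities of Section 3.2 no longer apply. We leave open whether they can produce cliques of linear size in a planar graph.

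# References

Alber, J., Fellows, M. R. & Niedermeier, R. (2004). Polynomial-time data reduction for dominating set. *Journal of the ACM* 51, 363–384.

Berman, P. & Schnitger, G. (1990). On the performance of the minimum degree ordering for Gaussian elimination. *SIAM Journal on Matrix Analysis and Applications* 11, 83–88.

Cummings, R., Fahrbach, M. & Fatehpuria, A. (2021). A fast minimum degree algorithm and matching lower bound. *Proceedings of SODA 2021*. arXiv:1907.12119.

George, A. & Liu, J. W. H. (1989). The evolution of the minimum degree ordering algorithm. *SIAM Review* 31, 1–19.

Kjærulff, U. (1990). *Triangulation of graphs: algorithms giving small total state space*. Research Report R-90-09, Aalborg University.

Lipton, R. J., Rose, D. J. & Tarjan, R. E. (1979). Generalized nested dissection. *SIAM Journal on Numerical Analysis* 16, 346–358.

Rose, D. J. (1973). A graph-theoretic study of the numerical solution of sparse positive definite systems of linear equations. In R. C. Read (ed.), *Graph Theory and Computing*, Academic Press, 183–217.

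Rothberg, E. & Eisenstat, S. C. (1998). Node selection strategies for bottom-up sparse matrix ordering. *SIAM Journal on Matrix Analysis and Applications* 19, 682–695.

Tinney, W. F. & Walker, J. W. (1967). Direct solutions of sparse network equations by optimally ordered triangular factorization. *Proceedings of the IEEE* 55, 1801–1809.
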